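\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{claimproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

\newcommand{\N}{\mathbb N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm e}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\Adm}{\mathrm{Adm}}

\title{Ordinal heights of metastability for the generalized Halpern iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A choice of parameters for the generalized Halpern iteration is admissible if it gives strong convergence to a fixed point for every nonexpansive mapping of a Hilbert space that has one. We measure by an ordinal, the height, how often a uniform rate of metastability must iterate the counterfunction. We prove that the heights of admissible parameters are exactly the ordinals $\omega^\xi$ with $1\le\xi<\omega_1$. Rates of the shape computed by Dumitru and Leu\c stean exist precisely at height $\omega$. No total continuous functional, whatever moduli it receives, yields rates for all admissible parameters. These parameters form a complete coanalytic set, so no Borel condition characterizes convergence. The results hold already for the anchoring weights $1/(n+2)$, and also for the Halpern iteration.
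\end{abstract}

\section{Introduction}

Let $X$ be a real Hilbert space, let $u,x_0\in X$, and let $T:X\to X$ be nonexpansive with at least one fixed point. We call $(X,T,u,x_0)$ an \emph{instance}. Let $\mathcal P$ be the space of sequences $P=(\alpha_n,\beta_n,\delta_n)_{n\in\N}$ in $[0,1]^3$ with $\mu_n:=1-\alpha_n-\beta_n-\delta_n\ge0$, under the product topology. An instance and a point $P\in\mathcal P$ determine the generalized Halpern iteration
\begin{equation}\label{iteration}
x_{n+1}=\delta_nu+\alpha_nx_n+\beta_nTx_n .
\end{equation}
We say that $P$ is \emph{admissible}, and write $P\in\Adm$, if $(x_n)$ converges strongly to a fixed point of $T$ for every instance.

Suppose that $\sum\mu_n<\infty$ and $\sum\delta_n=\infty$. Kanzow and Shehu \cite{KS} showed that $P$ is admissible if $\delta_n\to0$ and $\liminf\alpha_n\beta_n>0$. Dumitru and Leu\c stean \cite{DL} showed that it is admissible if $\beta_n\to1$ and all three sequences have bounded variation. No $P$ satisfies both lists of conditions. For the Halpern iteration \cite{Hal}, where $\alpha_n=\mu_n=0$, necessary conditions and sufficient conditions are discussed in \cite{Wit,Suz07,Suz09}.

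Extending earlier work on the Halpern iteration \cite{Koh11,KL}, the paper \cite{DL} also computes rates. Call an instance \emph{normalized} if $T$ has a fixed point $p$ with
\begin{equation}\label{normalized}
\max\{\norm{x_0-p},\norm{u-p},\norm p\}\le1 .
\end{equation}
Rescaling makes any instance normalized. A \emph{uniform rate of metastability} for $P$ is a mapping $\Sigma:\N\times\N^\N\to\N$ such that every normalized instance satisfies
\begin{equation}\label{meta}
\forall k\in\N\ \forall g:\N\to\N\ \exists N\le\Sigma(k,g)\ \forall m,n\in[N;N+g(N)]\ \Big(\norm{x_m-x_n}\le\frac1{k+1}\Big).
\end{equation}
Put $\widehat g(n)=\max_{i\le n}(i+g(i))$. The rate in \cite[Theorem 5.3]{DL} is bounded by one of the form
\begin{equation}\label{iterative}
\Sigma(k,g)=(L_k\circ\widehat g)^{(B_k)}(0),
\end{equation}
where $B_k\in\N$ and the nondecreasing functions $L_k:\N\to\N$ do not depend on $g$. We call such rates \emph{iterative}; no computability is required of $B_k$ or $L_k$. Kohlenbach and Safarik \cite{KSa} explained why this shape is so common in proof mining.

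Is this shape forced by the iteration, or only by the hypotheses on its parameters? If it is not forced, how much more can an admissible $P$ require? To make the second question precise, we attach to $P$ an ordinal $\hgt(P)$, its height. Our examples lie in two small subsets of $\mathcal P$:
\begin{align*}
\mathcal S&=\big\{P\mid \delta_n=\tfrac1{n+2}\text{ and }\{\alpha_n,\beta_n\}=\{0,1-\delta_n\}\text{ for all }n\big\},\\
\mathcal H&=\big\{P\mid \alpha_n=\mu_n=0\text{ and }\tfrac12\le(n+2)\delta_n\le6\text{ for all }n\big\}.
\end{align*}
In $\mathcal S$ the anchoring weights are the classical ones, and one only chooses the steps at which $T$ is applied. The following answers are proved in Section~\ref{sec-main}.
\begin{itemize}
\item The heights of admissible parameters are exactly the ordinals $\omega^\xi$, $1\le\xi<\omega_1$, and each occurs in both $\mathcal S$ and $\mathcal H$. An iterative uniform rate exists if and only if the height is $\omega$ (Theorem~\ref{thm-height}).
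\item One partial algorithm computes uniform rates for all admissible parameters. No total continuous functional does so, even if it receives arbitrary moduli (Theorem~\ref{thm-rates}).
\item The set $\Adm$ is complete coanalytic. Every Borel sufficient condition for convergence misses all parameters above some countable height (Theorem~\ref{thm-conditions}).
\end{itemize}

Several ideas come from elsewhere. That compactness turns convergence into uniform metastability is a general principle; see Avigad and Iovino \cite{AI}. Towsner \cite{Tow} graded uniform metastability by countable ordinals and separated the levels by families of sequences built for that purpose. Our height is a Cantor--Bendixson variant, in the tradition of the Zalcwasser rank. Coding trees by nested intervals is standard in descriptive set theory, and the closest analogue of Theorem~\ref{thm-conditions} is the theorem of Ajtai and Kechris \cite{AK} on everywhere convergent Fourier series.

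We code a tree by frequencies at which the parameters oscillate. Plane rotations then give lower bounds on the height. The main work is to prove matching upper bounds for all nonlinear mappings in all dimensions. For this we combine the comparison with Browder points from \cite{KL,DL} with an almost orthogonality estimate, Lemma~\ref{antichain}. The latter rests on the near monotonicity of $\norm{x_{m+l}-x_{n+l}}$ in $l$, a device familiar from nonlinear ergodic theory \cite{BB}.

\medskip
\textbf{Notations.} We write $[m;n]=\{m,\dots,n\}$, $f^{(i)}$ for the $i$-th iterate of $f$, and $\e(\phi)=\exp(\sqrt{-1}\,\phi)$. Constants denoted by $C$ or implied by $O(\cdot)$ are absolute. The natural sum $\oplus$ of ordinals is strictly increasing in each argument, and the ordinals below $\omega^\xi$ are closed under it.

\section{Lemmas on ranks}

A tree is a set of finite sequences over a countable set that is closed under initial segments. We use three classical facts.
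\begin{enumerate}
\item[(F1)] The well-founded trees on $\N$ form a complete coanalytic set, which is therefore not analytic \cite[27.1 and 32.B]{Kec}.
\item[(F2)] The ranks of the members of an analytic set of well-founded trees have a countable upper bound \cite[31.2]{Kec}.
\item[(F3)] The set of indices of computable well-founded trees on $\N$ is not $\Sigma^1_1$ \cite[Chapter 16]{Rog}.
\end{enumerate}

A \emph{test} on a set $\Omega$ is a sequence $\mathcal E_0\supseteq\mathcal E_1\supseteq\cdots$ of families of subsets of $\Omega$. For $U\subseteq\Omega$, define by recursion on $\xi$
\[
\rk(U)\ge\xi\quad\text{iff}\quad U\ne\emptyset\ \text{ and }\ \forall\zeta<\xi\ \forall N\ \exists E\in\mathcal E_N\ \big(\rk(U\cap E)\ge\zeta\big).
\]
Let $\rk(U)$ be the largest such $\xi$, or $\infty$ if all ordinals qualify, and put $\rk(\emptyset)=-1$.

\begin{lemma}\label{union}
For all $U,V\subseteq\Omega$, $\rk(U\cup V)=\max\{\rk(U),\rk(V)\}$.
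\end{lemma}
\begin{proof}
A direct induction shows that $\rk$ is monotone under inclusion. We prove by induction on $\xi$ that $\rk(U),\rk(V)<\xi$ implies $\rk(U\cup V)<\xi$. We may assume that both sets are nonempty. Then there are $\zeta<\xi$ and $N$ such that $\rk(U\cap E),\rk(V\cap E)<\zeta$ for all $E\in\mathcal E_N$. By induction, $\rk((U\cup V)\cap E)<\zeta$ for all these $E$.
\end{proof}

\begin{lemma}\label{comparison}
Let $(\mathcal E_N)$ and $(\mathcal E'_N)$ be tests on $\Omega$ and $\Omega'$, and let $\pi:\Omega\to\Omega'$. Assume that for each $N'$ there is $N$ such that every set $\pi(E)$, $E\in\mathcal E_N$, is covered by finitely many members of $\mathcal E'_{N'}$. Then $\rk(U)\le\rk(\pi(U))$ for all $U\subseteq\Omega$.
\end{lemma}
\begin{proof}
We use induction on $\xi$. Let $\rk(U)\ge\xi$, and let $\zeta<\xi$ and $N'$ be given. Take $N$ from the hypothesis and $E\in\mathcal E_N$ with $\rk(U\cap E)\ge\zeta$. Then $\rk(\pi(U\cap E))\ge\zeta$, and Lemma~\ref{union} gives $E'\in\mathcal E'_{N'}$ with $\rk(\pi(U)\cap E')\ge\zeta$.
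\end{proof}

\begin{lemma}\label{descending}
Let $\rho$ map $\N$ to ordinals below $\lambda$. Let $\Omega'$ consist of the tuples $(F_1,\dots,F_W)$ of subsets of $\N$ on each of which $\rho$ is strictly decreasing. Let $\mathcal E'_N$ consist of the sets $\{(F_1,\dots,F_W)\in\Omega'\mid j\in F_i\}$ with $j\ge N$ and $i\in[1;W]$. Then $\rk(\Omega')\le\lambda\oplus\dots\oplus\lambda$, with $W$ summands.
\end{lemma}
\begin{proof}
Say that $(\lambda_1,\dots,\lambda_W)$ bounds $U\subseteq\Omega'$ beyond $N$ if every tuple in $U$ satisfies $\rho(j)<\lambda_i$ whenever $j\in F_i$ and $j\ge N$. We show by induction on $\Lambda=\lambda_1\oplus\dots\oplus\lambda_W$ that then $\rk(U)\le\Lambda$. For $j\ge N$, the set of tuples in $U$ with $j\in F_i$ is either empty or bounded beyond $j+1$ by the same ordinals, with $\lambda_i$ lowered to $\rho(j)$. Its rank is thus less than $\Lambda$. Hence $\rk(U)\ge\Lambda+1$ fails.
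\end{proof}

\section{Browder points}

Fix an instance. For $\tau>0$, let $z(\tau)$ be the fixed point of the contraction $x\mapsto(\tau u+Tx)/(1+\tau)$. Thus
\begin{equation}\label{browder}
z(\tau)-Tz(\tau)=\tau(u-z(\tau)).
\end{equation}
Let $z(0)=p$ be any fixed point of $T$, so that \eqref{browder} holds for $\tau=0$ too. The next inequality goes back to \cite{Hal}.

\begin{lemma}\label{browder-lemma}
If $0\le\tau<\tau'$, then $\norm{z(\tau)-z(\tau')}^2\le\norm{u-z(\tau)}^2-\norm{u-z(\tau')}^2$. In particular, $\norm{u-z(\tau)}$ and $\norm{z(\tau)-p}$ are at most $\norm{u-p}$.
\end{lemma}
\begin{proof}
Denote the left side by $d$ and the right side by $d'$. Since $I-T$ is monotone,
\[
0\le2\ip{\tau(u-z(\tau))-\tau'(u-z(\tau')),\,z(\tau)-z(\tau')}=(\tau'-\tau)d'-(\tau'+\tau)d .
\]
Hence $d\le d'$. The last assertion follows by comparison with $z(0)$.
\end{proof}

\section{Generalized Halpern iteration}

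From now on, $\Omega$ is the collection of normalized instances. We treat it as a set, since only separable spaces matter by the proof of Lemma~\ref{gram}. If $p$ satisfies \eqref{normalized}, then
\begin{equation}\label{bounded}
\norm{Tx_n-p}\le\norm{x_n-p}\le1\qquad(n\in\N),
\end{equation}
because $x_{n+1}$ is a convex combination of $0,u,x_n,Tx_n$. So the Gram matrix $G$ of $p,u,x_0,Tx_0,Tx_1,\dots$ lies in $\mathcal G=[-4,4]^{\N\times\N}$. Let $\mathcal K\subseteq\mathcal P\times\mathcal G$ be the set of all pairs $(P,G)$ that arise in this way.

\begin{lemma}\label{gram}
The set $\mathcal K$ is defined by a computable list of inequalities $\phi_l(P,G)\ge0$, $l\in\N$, where each $\phi_l$ is an integer polynomial in finitely many coordinates. In particular, $\mathcal K$ is compact. The quantities $\norm{x_m-x_n}^2$ and $\norm{x_n-Tx_n}^2$ are also given by such polynomials.
\end{lemma}
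\begin{proof}
Require that $G$ be symmetric with nonnegative principal minors. It is then the Gram matrix of vectors $p,u,x_0,y_0,y_1,\dots$ in a separable Hilbert space. Put $x_{n+1}=\delta_nu+\alpha_nx_n+\beta_ny_n$. Require also \eqref{normalized} and
\[
\norm{y_m-y_n}^2\le\norm{x_m-x_n}^2,\qquad\norm{y_n-p}^2\le\norm{x_n-p}^2\qquad(m,n\in\N).
\]
These conditions are polynomial and hold on $\mathcal K$. Conversely, they say that $p\mapsto p$, $x_n\mapsto y_n$ is a well-defined nonexpansive mapping. By Kirszbraun's theorem, it has a nonexpansive extension to the whole Hilbert space.
\end{proof}

For $P\in\mathcal P$ and $\eps>0$, let $E^\eps_{m,n}\subseteq\Omega$ consist of the instances with $\norm{x_m-x_n}\ge\eps$. Let $\rk_\eps$ be the rank for the test $\mathcal E_N=\{E^\eps_{m,n}\mid n>m\ge N\}$. It is nonincreasing in $\eps$, by Lemma~\ref{comparison}. The \emph{height} of $P$ is
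\[
\hgt(P)=\sup_{\eps>0}\rk_\eps(\Omega).
\]
Informally, an opponent announces jumps of size $\eps$ one after another, each as late as we demand, and some instance must exhibit all the jumps announced so far. The ordinal $\rk_\eps(\Omega)$ measures how long the opponent can go on.

For a finite collection $\sigma$ of pairs, put $\Omega_\eps[\sigma]=\bigcap_{(m,n)\in\sigma}E^\eps_{m,n}$. Let $\mathcal J_\eps(P)$ be the tree of sequences $\sigma=((m_1,n_1),\dots,(m_r,n_r))$ with $m_1<n_1<\dots<m_r<n_r$ and $\Omega_\eps[\sigma]\ne\emptyset$.

\begin{lemma}\label{jumps}
For each $\eps$ and $\sigma$, the set of $P$ with $\Omega_\eps[\sigma]\ne\emptyset$ is closed. If $P$ is admissible, then $\mathcal J_\eps(P)$ is well-founded and its rank is at least $\rk_\eps(\Omega)$. In particular, $\hgt(P)$ is then countable.
\end{lemma}
\begin{proof}
The first set is the projection of a compact subset of $\mathcal K$. By compactness, an infinite branch of $\mathcal J_\eps(P)$ would be realized by a single instance, whose iteration would not be Cauchy. Finally, induction on $\xi$ shows that a node $\sigma$ with $\rk_\eps(\Omega_\eps[\sigma])\ge\xi$ has rank at least $\xi$ in the tree.
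\end{proof}

\subsection{Parameters indexed by a tree}

Identify $\N$ computably with $\N^{<\N}$ so that proper initial segments receive smaller numbers. Write $i\preceq j$ if $i$ is an initial segment of $j$. Chains and antichains refer to this order. Define
\[
M_0=16,\quad M_{j+1}=M_j^4,\quad N_j=M_j^2,\quad I_j=[N_j;2N_j-1],\quad \vartheta_j=1+\sum_{i\preceq j}\frac1{M_i}\in[1,2].
\]

\begin{lemma}\label{angles}
Let $i\le j$. If $i\preceq j$, then $|\vartheta_i-\vartheta_j|\le2/N_i^2$. Otherwise $|\vartheta_i-\vartheta_j|\ge1/(2M_i)$.
\end{lemma}
\begin{proof}
The first bound follows from $\sum_{l>i}1/M_l\le2/M_{i+1}=2/N_i^2$. In the second case, the least $l$ that occurs in exactly one of the two sums satisfies $l\le i$, and $|\vartheta_i-\vartheta_j|\ge1/M_l-2/M_{l+1}\ge1/(2M_l)$.
\end{proof}

Let $w=(w_j)\in[0,1]^\N$. Put $b_n=\lfloor w_jN_j\cos(n\vartheta_j)\rfloor$ for $n\in I_j$, put $b_n=0$ outside the blocks $I_j$, and let
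\[
a_n=2n+3+b_n,\qquad A_0=1,\qquad A_{n+1}=A_n+a_n,\qquad \delta_n=a_n/A_{n+1}.
\]
Since $|b_n|\le N_j\le n$ on $I_j$, we have
\begin{equation}\label{sizes}
n+3\le a_n\le3n+3,\qquad \tfrac12(n+1)^2\le A_n\le\tfrac32(n+1)^2,\qquad\sum_{k<N_j}|b_k|\le\sum_{i<j}N_i^2\le N_j .
\end{equation}
Hence $H(w):=(0,1-\delta_n,\delta_n)_{n\in\N}$ belongs to $\mathcal H$. For the rest of this section, $(x_n)$ is the iteration with parameters $H(w)$, that is,
\begin{equation}\label{weighted}
A_{n+1}x_{n+1}=a_nu+A_nTx_n .
\end{equation}
Let $S(w)$ be the member of $\mathcal S$ for which $\beta_m\ne0$ exactly when $m+1\in\{A_0,A_1,\dots\}$.

\begin{lemma}\label{HS}
For each instance, the iteration for $H(w)$ converges if and only if the one for $S(w)$ does, and the limits agree. Moreover, $\hgt(H(w))=\hgt(S(w))$.
\end{lemma}
\begin{proof}
Let $(x'_m)$ be the iteration for $S(w)$ on a normalized instance. Then $(m+2)x'_{m+1}$ equals $u+(m+1)Tx'_m$ if $m+1$ is some $A_n$, and $u+(m+1)x'_m$ otherwise. By induction,
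\[
x'_{A_n-1}=x_n,\qquad(A_n+l)\,x'_{A_n-1+l}=lu+A_nTx_n\quad(l\in[1;a_n]).
\]
So $(x_n)$ is a subsequence of $(x'_m)$. For $A_n\le m<A_{n+1}$, the point $x'_m$ lies between $Tx_n$ and $x_{n+1}$, whence $\norm{x'_m-x_{n+1}}\le2\delta_n\to0$. This proves the first assertion. It also shows that a sufficiently late jump of size $2\eps$ in either sequence forces a late jump of size $\eps$ in the other, at indices independent of the instance. Apply Lemma~\ref{comparison} in both directions, with $\pi$ the identity.
\end{proof}

We shall repeatedly use that, for $\phi\in[1,4]$, the sum of $\e(\pm k\phi)$ over any interval of integers is $O(1)$. Let $R(\vartheta)$ be the normalized instance with $X=\mathbb C$, $Tx=\e(\vartheta)x$, $u=1$ and $x_0=0$.

\begin{lemma}\label{rotation}
If $\vartheta\in[1,2]$ and $|\vartheta-\vartheta_j|\le2/N_j^2$, then $R(\vartheta)$ satisfies
$\norm{x_{2N_j}-x_{N_j}}\ge w_j/14-C/N_j$.
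\end{lemma}
\begin{proof}
By \eqref{weighted}, $A_n|x_n|=|\sum_{k<n}a_k\e(-k\vartheta)|$. Summation by parts gives $\sum_{k<n}(2k+3)\e(-k\vartheta)=O(n)$. With \eqref{sizes}, this yields $x_{N_j}=O(1/N_j)$. Since $k|\vartheta-\vartheta_j|\le4/N_j$ on $I_j$,
\[
\sum_{k\in I_j}b_k\e(-k\vartheta)=\frac{w_jN_j}2\sum_{k\in I_j}\big(\e(k(\vartheta_j-\vartheta))+\e(-k(\vartheta_j+\vartheta))\big)+O(N_j)=\frac{w_jN_j^2}2+O(N_j).
\]
It remains to note that $2N_j^2\le A_{2N_j}\le7N_j^2$.
\end{proof}

\subsection{Estimates for arbitrary instances}

Consider any normalized instance. As \eqref{weighted} commutes with translations, we may assume that $p=0$. Then $u$ and all the points $x_n$, $Tx_n$, $z(\tau)$ lie in the unit ball. For $y\in X$, define
\[
c_j(y)=\max_J\Big|\frac1{N_j}\sum_{n\in J}\cos(n\vartheta_j)\ip{y,x_{n+1}}\Big|,
\]
where $J$ runs over the initial intervals of $I_j$. This is a seminorm, and $c_j(y)\le\norm y$.

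\begin{lemma}\label{antichain}
If $\mathcal A$ is an antichain with $r$ elements, then $\sum_{j\in\mathcal A}c_j(y)\le C\sqrt r\,\norm y$ for all $y\in X$.
\end{lemma}
\begin{proof}
Choose $J_j$ attaining $c_j(y)$, and put $v_j=N_j^{-1}\sum_{n\in J_j}\cos(n\vartheta_j)x_{n+1}$. Thus $\norm{v_j}\le1$. Fix $i<j$ in $\mathcal A$ and set
\[
Q=J_i\times J_j,\qquad D(m,n)=\norm{x_{m+1}-x_{n+1}}^2,\qquad\Delta(m,n)=D(m+1,n+1)-D(m,n).
\]

\textbf{Claim 1:} $\sum_Q|\Delta|=O(N_j)$.
\begin{claimproof}
We have $0\le D\le4$ and $\norm{x_{k+1}-Tx_k}\le12/(k+2)$. Since $T$ is nonexpansive, $\Delta\le C/N_i$ on $Q$. So the positive values of $\Delta$ on $Q$ add up to $O(N_j)$. The sets $Q$ and $Q+(1,1)$ differ in at most $4N_j$ points, so also $\sum_Q\Delta=O(N_j)$.
\end{claimproof}

\textbf{Claim 2:} $\ip{v_i,v_j}=O(1/M_i)$.
\begin{claimproof}
For either sign, let $\chi(m,n)=\e(m\vartheta_i\pm n\vartheta_j)$ and $Z=\sum_Q\chi D$. By Claim 1,
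\[
\e(\vartheta_i\pm\vartheta_j)Z=\sum_{(m,n)\in Q}\chi(m+1,n+1)D(m,n)=\sum_{Q+(1,1)}\chi D+O(N_j)=Z+O(N_j).
\]
Lemma~\ref{angles} and $\vartheta_i+\vartheta_j\in[2,4]$ give $|\e(\vartheta_i\pm\vartheta_j)-1|\ge1/(4M_i)$. Hence $Z=O(M_iN_j)$. Averaging the real parts over the two signs, we obtain
\[
\sum_{(m,n)\in Q}\cos(m\vartheta_i)\cos(n\vartheta_j)D(m,n)=O(M_iN_j).
\]
Now $2\ip{x_{m+1},x_{n+1}}=\norm{x_{m+1}}^2+\norm{x_{n+1}}^2-D(m,n)$. Each squared norm depends on one index only, so its sum against $\cos(m\vartheta_i)\cos(n\vartheta_j)$ is $O(N_j)$. Divide by $N_iN_j=M_i^2N_j$.
\end{claimproof}

By Claim 2, $\norm{\sum_{j\in\mathcal A}\pm v_j}^2\le r+Cr\sum_i1/M_i=O(r)$ for every choice of signs. Choose the signs of $\ip{y,v_j}$ and apply the Cauchy--Schwarz inequality.
\end{proof}

Put $z_j=z(1/M_j)$. The next lemma adapts the comparison made in \cite[Section 4.1]{DL}. A telescoping sum replaces the rate of $T$-asymptotic regularity used there.

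\begin{lemma}\label{tracking}
For all $j\in\N$ and $n\in[N_j;N_{j+1}]$,
\[
\norm{x_n-z_{j+2}}^2\le C\Big(\norm{z_j-z_{j+2}}+w_j\,c_j(u-z_{j+2})+\frac1{M_j}\Big).
\]
\end{lemma}
\begin{proof}
Let $z=z(\tau)$ with $0<\tau\le1$. Put $s_k=\norm{x_k-z}^2$ and $\gamma_k(z)=2\ip{u-z,x_{k+1}-z}$. By Lemma~\ref{browder-lemma}, both are at most $4$ in absolute value. By \eqref{browder},
\[
x_{k+1}-z=(1-\delta_k)(Tx_k-Tz)+(\delta_k-(1-\delta_k)\tau)(u-z).
\]
The inequality $\norm{x+y}^2\le\norm x^2+2\ip{y,x+y}$ now gives
\begin{equation}\label{step}
s_{k+1}\le(1-\delta_k)s_k+(\delta_k-(1-\delta_k)\tau)\gamma_k(z).
\end{equation}
Multiplying by $A_{k+1}$ and summing, we get
\begin{equation}\label{first}
s_n\le\frac1{A_n}\sum_{k<n}a_k\gamma_k(z)+\frac4{A_n}+4\tau n .
\end{equation}
On the other hand, \eqref{step} implies $\tau\gamma_k(z)\le s_k-s_{k+1}+8\delta_k$. Multiplying this by $2k+3$ and summing by parts, we get
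\begin{equation}\label{second}
\sum_{k<n}(2k+3)\gamma_k(z)\le Cn/\tau .
\end{equation}

Apply \eqref{first} to $z_{j+2}$. Its last two terms are $O(1/M_j)$, since $n/M_{j+2}\le1/N_{j+1}$. To bound the sum, split $a_k=(2k+3)+b_k$. We have $|\gamma_k(z_{j+2})-\gamma_k(z_j)|\le6\norm{z_j-z_{j+2}}$, so \eqref{second}, applied to $z_j$, gives
\[
\sum_{k<n}(2k+3)\gamma_k(z_{j+2})\le CnM_j+Cn^2\norm{z_j-z_{j+2}}.
\]
Furthermore,
\[
\sum_{k<n}b_k\gamma_k(z_{j+2})\le2w_jN_j^2\,c_j(u-z_{j+2})+CN_j .
\]
Here $CN_j$ accounts for the earlier blocks, by \eqref{sizes}, for the rounding in $b_k$, and for the constant part $-2\ip{u-z_{j+2},z_{j+2}}$ of $\gamma_k$, which is summed against $w_jN_j\cos(k\vartheta_j)$. Divide by $A_n\ge n^2/2$ and use $n\ge M_j^2$.
\end{proof}

Call $w$ \emph{vanishing} if, for every $\eta>0$, the set $\{j\mid w_j\ge\eta\}$ contains no infinite chain. For $n\ge N_0$, let $j(n)$ be the index $j$ with $N_j\le n<N_{j+1}$.

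\begin{proposition}\label{cover}
Let $w$ be vanishing and $\eps>0$. There are $\eta>0$ and $W\in\N$ with the following property. For every normalized instance there are finite sets $F_1,\dots,F_W\subseteq\N$ such that
\begin{enumerate}
\item each $F_i$ is a singleton or a possibly empty chain in $\{j\mid w_j\ge\eta\}$;
\item if $n>m\ge N_0$ and $\norm{x_m-x_n}\ge\eps$, then $[j(m);j(n)]$ meets $F_1\cup\dots\cup F_W$.
\end{enumerate}
\end{proposition}
\begin{proof}
With $C$ from Lemma~\ref{tracking}, choose $\eta\in(0,1)$ such that $4\sqrt{C\eta}+\eta<\eps$. By Lemma~\ref{browder-lemma}, the level sets of $j\mapsto\lfloor\norm{u-z_j}^2/\eta^2\rfloor$ divide $\N$ into at most $\eta^{-2}+1$ intervals, on each of which $(z_j)$ has diameter at most $\eta$. Let
\begin{align*}
F'&=\{j\mid 1/M_j>\eta,\text{ or $j$ and $j+2$ lie in different intervals}\},\\
F''&=\{j\mid w_j\,c_j(u-z_{j+2})>2\eta\}.
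\end{align*}
Suppose that $[j(m);j(n)]$ misses $F'\cup F''$. Then $j(m),\dots,j(n)+2$ lie in one interval. By Lemma~\ref{tracking}, the points $x_m$ and $x_n$ are within $2\sqrt{C\eta}$ of $z_{j(m)+2}$ and $z_{j(n)+2}$, respectively. Thus $\norm{x_m-x_n}<\eps$.

The size of $F'$ is bounded in terms of $\eta$, and we split it into singletons. As $c_j(u-z_{j+2})\le1$, we have $w_j\ge\eta$ on $F''$. Fix one of the intervals and an index $l$ in it. If $j\in F''$ and $j+2$ lies in this interval, then $c_j(u-z_l)>\eta$. By Lemma~\ref{antichain}, an antichain contains $O(\eta^{-2})$ such $j$. So every antichain in $F''$ has $O(\eta^{-4})$ elements.

Since $F''$ contains no infinite chain, each of its elements lies below a maximal one. The maximal elements form an antichain, and the predecessors of any element form a finite chain. Hence $F''$ is a union of $O(\eta^{-4})$ finite chains.
\end{proof}

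\begin{proposition}\label{reduction}
If $w$ is vanishing, then $H(w)$ and $S(w)$ are admissible. Otherwise both iterations diverge for some $R(\vartheta)$ with $\vartheta$ in the closure of $\{\vartheta_j\mid j\in\N\}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{HS}, it suffices to consider $H(w)$. If $w$ is vanishing, then $(x_n)$ is Cauchy by Proposition~\ref{cover}. Its limit is a fixed point, because $x_{n+1}-Tx_n\to0$. Otherwise $w_j\ge\eta>0$ on an infinite chain. By Lemma~\ref{angles}, the angles $\vartheta_j$ converge along this chain to some $\vartheta$, and $|\vartheta-\vartheta_j|\le2/N_j^2$ for all its members. By Lemma~\ref{rotation}, the iteration for $R(\vartheta)$ is not Cauchy.
\end{proof}

\section{Main results}\label{sec-main}

Our first theorem determines all possible heights.

\begin{theorem}\label{thm-height}
\begin{enumerate}
\item[(i)] If $P$ is admissible, then $\hgt(P)=\omega^\xi$ for some $\xi$ with $1\le\xi<\omega_1$.
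\item[(ii)] An admissible $P$ has an iterative uniform rate of metastability if and only if $\hgt(P)=\omega$.
\item[(iii)] For every $\xi$ with $1\le\xi<\omega_1$, both $\mathcal S$ and $\mathcal H$ contain admissible parameters of height $\omega^\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
In Claims 1--4, $P$ is admissible.

\medskip
\textbf{Claim 1:} $\rk_{1/2}(\Omega)\ge1$.
\begin{claimproof}
Take $X=\mathbb R$, $u=x_0=0$ and $Tx=(1-a)x+a$ with $0<a<1$. For fixed $N$, we have $x_N\to0$ as $a\to0$. For fixed $a$, admissibility gives $x_n\to1$. So $E^{1/2}_{N,n}\ne\emptyset$ for some $n>N$.
\end{claimproof}

\textbf{Claim 2:} $\rk_{\eps/2}(\Omega)\ge\rk_\eps(\Omega)+\rk_\eps(\Omega)$.
\begin{claimproof}
The orthogonal sum of two normalized instances, rescaled by $1/\sqrt2$, is normalized and has iteration $(x_n,x'_n)/\sqrt2$. For $U,V\subseteq\Omega$, let $U*V$ be the set of these sums. Both $(U\cap E^\eps_{m,n})*V$ and $U*(V\cap E^\eps_{m,n})$ are contained in $(U*V)\cap E^{\eps/2}_{m,n}$. By the first inclusion and induction on $\lambda$, if $\rk_\eps(U)\ge\lambda$ and $V\ne\emptyset$, then $\rk_{\eps/2}(U*V)\ge\lambda$. By the second inclusion and induction on $\zeta$, if moreover $\rk_\eps(V)\ge\zeta$, then $\rk_{\eps/2}(U*V)\ge\lambda+\zeta$.
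\end{claimproof}

Thus $\hgt(P)\ge2$, and $\zeta<\hgt(P)$ implies $\zeta+\zeta<\hgt(P)$. An ordinal with these properties has the form $\omega^\xi$ with $\xi\ge1$. Together with Lemma~\ref{jumps}, this proves (i). It also follows that $\hgt(P)=\omega$ if and only if all the ranks $\rk_\eps(\Omega)$ are finite. So the next two claims prove (ii).

\medskip
\textbf{Claim 3:} If \eqref{iterative} is a uniform rate and $\eps>1/(k+1)$, then $\rk_\eps(\Omega)\le B_k$.
\begin{claimproof}
Write $B=B_k$ and $L=L_k$, and suppose that $\rk_\eps(\Omega)\ge B+1$. Using the definition of the rank $B+1$ times, we find
\[
m_1<n_1<\dots<m_{B+1}<n_{B+1},\qquad m_{i+1}\ge L(n_i),
\]
and an instance that belongs to all $E^\eps_{m_i,n_i}$. For $N\le m_{B+1}$, put $g(N)=n_i-N$, where $i$ is least with $N\le m_i$. Put $g=0$ elsewhere. Then $\widehat g(m_i)\le n_i$, so induction gives $(L\circ\widehat g)^{(i)}(0)\le m_{i+1}$ for $i\le B$. But for each $N\le m_{B+1}$, the interval $[N;N+g(N)]$ contains some pair $m_i,n_i$. This contradicts \eqref{meta}.
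\end{claimproof}

\textbf{Claim 4:} If all $\rk_\eps(\Omega)$ are finite, then $P$ has an iterative uniform rate.
\begin{claimproof}
Let $\eps=1/(k+1)$ and $B=\rk_\eps(\Omega)$. For each finite set $\sigma$ of pairs with $\Omega_\eps[\sigma]\ne\emptyset$, there is $\ell(\sigma)\in\N$ such that
\[
\rk_\eps(\Omega_\eps[\sigma]\cap E^\eps_{m,n})<\rk_\eps(\Omega_\eps[\sigma])\qquad(n>m\ge\ell(\sigma)).
\]
Let $L(n)$ be the maximum of $\ell(\sigma)$ over those $\sigma$ contained in $[0;n]^2$. Given $g$, put $q_i=(L\circ\widehat g)^{(i)}(0)$. This sequence is nondecreasing. Suppose that an instance has a jump of size at least $\eps$ in each interval $[q_i;q_i+g(q_i)]$, $i\in[1;B+1]$. Adding these jumps to $\sigma=\emptyset$ one at a time lowers the rank $B+1$ times, while $\Omega_\eps[\sigma]$ stays nonempty. This is impossible. So we may take $L_k=L$ and $B_k=B+1$.
\end{claimproof}

To prove (iii), we label part of $\N^{<\N}$ by ordinals $\rho(j)$. The root gets the label $\omega^\xi$. If $\rho(j)>0$, label all immediate successors of $j$ by ordinals below $\rho(j)$, using each such ordinal infinitely often. Successors of a node with label $0$ remain unlabelled. Put $w_j=1/(k+1)$ if $j$ is labelled and extends the one-term sequence $\ip k$. Put $w_j=0$ in all other cases. Labels decrease along chains, so $w$ is vanishing. By Proposition~\ref{reduction}, $H(w)$ and $S(w)$ are admissible. By Lemma~\ref{HS}, it remains to compute the height of $H(w)$.

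\medskip
\textbf{Claim 5:} $\hgt(H(w))\ge\omega^\xi$.
\begin{claimproof}
Fix $k$, and let $\eps=1/(15(k+1))$ and $U_j=\{R(\vartheta_l)\mid l\succeq j\}$. By Lemmas~\ref{angles} and~\ref{rotation}, $U_l\subseteq E^\eps_{N_l,2N_l}$ for all large enough labelled $l\succeq\ip k$.

We show by induction on $\rho(j)$ that $\rk_\eps(U_j)\ge\rho(j)$ for all labelled $j\succeq\ip k$. If $\zeta<\rho(j)$, then $j$ has arbitrarily large immediate successors $l$ with label $\zeta$. For large such $l$, the set $U_j\cap E^\eps_{N_l,2N_l}$ contains $U_l$, so it has rank at least $\zeta$. This completes the induction. Hence $\hgt(H(w))\ge\sup_k\rho(\ip k)=\omega^\xi$.
\end{claimproof}

\textbf{Claim 6:} $\rk_\eps(\Omega)<\omega^\xi$ for $H(w)$ and every $\eps>0$.
\begin{claimproof}
Take $\eta$ and $W$ from Proposition~\ref{cover}. Put $\rho'(j)=\rho(j)$ if $w_j\ge\eta$, and $\rho'(j)=0$ otherwise. Only finitely many $k$ satisfy $1/(k+1)\ge\eta$, so all values of $\rho'$ lie below some $\lambda<\omega^\xi$. Let $\pi$ send each normalized instance to its tuple $(F_1,\dots,F_W)$. By part 1 of that proposition, $\rho'$ is strictly decreasing on each $F_i$. By part 2, $\pi$ satisfies the hypothesis of Lemma~\ref{comparison} for the test in Lemma~\ref{descending}. Therefore $\rk_\eps(\Omega)\le\lambda\oplus\dots\oplus\lambda<\omega^\xi$.
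\end{claimproof}

Claims 5 and 6 prove (iii).
\end{proof}

\begin{remark}
Fix $k$ in \cite[Theorem 5.1]{DL}. In the notation of that theorem, there is a nondecreasing $L$ with $L(n)\ge n$, independent of $g$, such that $\widetilde{f^*_{k,g}}\le L\circ\widehat g\circ L$ and $\Sigma(k,g)\le L(\Pi_{k,g})$. So that rate is bounded by an iterative one, and all parameters covered by \cite[Theorem 5.3]{DL} have height $\omega$.

The parameters $H(w)$ satisfy every hypothesis of the latter theorem except possibly bounded variation. Even so, $\sum_{k\le n}|\delta_k-\delta_{k+1}|=O(\log\log n)$, since each block contributes $O(1)$ and the remaining terms are $O(k^{-2})$.
\end{remark}

We next consider rates of any shape. The rate in \cite[Theorem 5.3]{DL} has the form $\Phi(f,k,g)$, where $\Phi$ is a total computable functional and $f\in\N^\N$ codes the bounds and moduli of the parameters. In part (ii) below, $f$ may code any information about $P$, including $P$ itself.

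\begin{theorem}\label{thm-rates}
\begin{enumerate}
\item[(i)] There is an algorithm that, given $k$ and oracles for $g$ and for rational approximations to $P$, halts whenever $P$ is admissible and computes a uniform rate of metastability for $P$.
\item[(ii)] Let $\Phi:\N^\N\times\N\times\N^\N\to\N$ be total and continuous. Each of $\mathcal S$ and $\mathcal H$ contains an admissible $P$ such that $\Phi(f,\cdot,\cdot)$ is not a uniform rate of metastability for $P$, for any $f\in\N^\N$. If $\Phi$ is computable, then $P$ can be taken to be a computable sequence of rational triples.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) On $\mathcal P\times\mathcal G$, put $\psi_N=\max_{m,n\in[N;N+g(N)]}\norm{x_m-x_n}^2-(k+1)^{-2}$, using the polynomials of Lemma~\ref{gram}. If $P$ is admissible, no $G\in\mathcal G$ satisfies $\phi_l\ge0$ and $\psi_l\ge0$ for all $l$. By compactness, there is $M$ with
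\[
\max_{G\in\mathcal G}\ \min_{l\le M}\ \min\{\phi_l(P,G),\psi_l(P,G)\}<0 .
\]
This maximum involves only finitely many coordinates of $G$, so it can be computed to any accuracy. Search over all $M$ and all accuracies, and return the first $M$ for which the inequality is confirmed. Every normalized instance then has $\psi_N<0$ for some $N\le M$.

(ii) For a tree $Y$ on $\N$, let $P_Y=H(\mathbf 1_Y)$; the proof with $S(\mathbf 1_Y)$ is the same. The rational sequence $P_Y$ is computable from $Y$. Indeed, $n\vartheta_j$ is a nonzero rational for $n\in I_j$, so $\cos(n\vartheta_j)$ is irrational and the integer part defining $b_n$ can be computed.

Let $\mathcal C$ be the set of pairs $(Y,f)$ such that \eqref{meta} holds, with parameters $P_Y$ and $\Sigma=\Phi(f,\cdot,\cdot)$, for all the instances $R(\vartheta_l)$, $l\in\N$. A failure is witnessed by $l$, $k$, finite parts of $Y$, $f$ and $g$, and finitely many strict inequalities. So $\mathcal C$ is closed, and it is $\Pi^0_1$ if $\Phi$ is computable. Its projection $\mathcal Z=\{Y\mid\exists f\ (Y,f)\in\mathcal C\}$ is thus analytic, and $\Sigma^1_1$ if $\Phi$ is computable.

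For fixed parameters and fixed $\Sigma$, the angles $\vartheta$ for which $R(\vartheta)$ satisfies \eqref{meta} form a closed set. Since \eqref{meta} implies the Cauchy property, Proposition~\ref{reduction} shows that every $Y\in\mathcal Z$ is well-founded. By (F1), some well-founded $Y$ lies outside $\mathcal Z$. If $\Phi$ is computable, then (F3) provides a computable such $Y$. By Proposition~\ref{reduction}, $P_Y$ is admissible, and it has the required property.
\end{proof}

Countably many functionals can be merged into one by letting $f(0)$ select among them. The closed terms of G\"odel's system $\mathsf T$ of the type of $\Phi$ denote total functionals that are computable uniformly in the term. Hence there is a computable admissible $P\in\mathcal S$ with no uniform rate of metastability definable in $\mathsf T$, even with arbitrary functions $\N\to\N$ as parameters.

\subsection{Conditions for convergence}

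Finally, we return to the two lists of sufficient conditions from the Introduction and ask how far such lists can reach.

\begin{theorem}\label{thm-conditions}
\begin{enumerate}
\item[(i)] The sets $\Adm$, $\Adm\cap\mathcal S$ and $\Adm\cap\mathcal H$ are complete coanalytic. In particular, they are neither Borel nor analytic.
\item[(ii)] The sets $\Adm_\xi=\{P\in\Adm\mid\hgt(P)\le\omega^\xi\}$, $1\le\xi<\omega_1$, are Borel, increase strictly with $\xi$, and have union $\Adm$.
\item[(iii)] Every analytic subset of $\Adm$ is contained in some $\Adm_\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The parameters $P$ are admissible if and only if, for every $G$ with $(P,G)\in\mathcal K$, the sequence $(x_n)$ is Cauchy and $\norm{x_n-Tx_n}\to0$. By Lemma~\ref{gram}, this is a universal quantification of a Borel condition. So $\Adm$ is coanalytic, and so are its intersections with the closed sets $\mathcal S$ and $\mathcal H$. By Proposition~\ref{reduction}, the continuous mappings $Y\mapsto S(\mathbf 1_Y)$ and $Y\mapsto H(\mathbf 1_Y)$ take a tree to an admissible point exactly when it is well-founded. Apply (F1).

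(ii) By Lemma~\ref{jumps} and induction on $\zeta<\omega_1$, the sets $\{P\mid\rk_\eps(\Omega_\eps[\sigma])\ge\zeta\}$ are Borel. Hence so is $\{P\in\mathcal P\mid\hgt(P)\le\omega^\xi\}$. For $P$ in this set every iteration is Cauchy, since an instance with a non-Cauchy iteration forms a singleton of rank $\infty$ for some $\eps$. Such a $P$ therefore fails to be admissible if and only if there are $k$, $N$ and $G$ with $(P,G)\in\mathcal K$ and $\norm{x_n-Tx_n}\ge1/(k+1)$ for all $n\ge N$. As $\mathcal K$ is compact, this is an $F_\sigma$ condition on $P$. Thus $\Adm_\xi$ is Borel. The other assertions follow from Theorem~\ref{thm-height}.

(iii) Let $\mathcal Z\subseteq\Adm$ be analytic. By Lemma~\ref{jumps}, the mappings $P\mapsto\mathcal J_{1/(k+1)}(P)$ are Borel, and $\{\mathcal J_{1/(k+1)}(P)\mid P\in\mathcal Z,\ k\in\N\}$ is an analytic set of well-founded trees. By (F2), their ranks have a countable bound. By Lemma~\ref{jumps}, it also bounds the heights on $\mathcal Z$.
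\end{proof}

Conditions built from limits, series and inequalities in the parameters, with quantifiers over countable sets, are Borel. They remain analytic if they also assert the existence of auxiliary sequences or moduli. By Theorem~\ref{thm-conditions}, no such condition is both necessary and sufficient for convergence of \eqref{iteration}, even when $\delta_n=1/(n+2)$ and $\mu_n=0$. The theorem does not exclude criteria that quantify universally over an uncountable set.

\end{document}
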